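# Sharp Thresholds for the Switching Exponent of a Smoothing Newton Algorithm for the $P_0$- and Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing Newton algorithm of Huang, Qi, and Sun for the linear complementarity problem (LCP) corrects its Newton equation whenever $\min_i|x_i-s_i|>\kappa\mu^t$, where $\mu$ is the smoothing parameter and $t\in(0,1)$. It is known to have $Q$-order $2-t$ under a nonsingularity condition. Its behavior when both nonsingularity and strict complementarity fail was left open. For the unmodified algorithm and LCPs with nonempty bounded solution sets, we prove the following results: (i) if $t\ge 1/2$, then for every line search constant there is a monotone LCP with a unique solution on which the algorithm takes unit steps and converges only linearly from an open set of starting points; (ii) if $t<1/2$ and the effective line search constant is at least $1/2$, then on every monotone LCP the iterates converge and the residual has $Q$-order $2-\varepsilon$ for all $\varepsilon>0$, and neither $\varepsilon$ nor the line search condition can be removed; (iii) for $P_0$-matrices under the nonsingularity condition, quadratic convergence is guaranteed if and only if $t<(\sqrt{17}-1)/4$; and (iv) for the remaining $t$, the order under that condition is at least $(2-t)/t$, and a one-dimensional example has order exactly $(\sqrt{17}-1)/2$.

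**Keywords** Linear complementarity problem, smoothing Newton method, degeneracy, lower bound, order of convergence.

# 1 Introduction

Smoothing Newton methods replace a complementarity problem by smooth equations and take Newton steps while the smoothing parameter tends to zero. Many of them use the function of Chen and Harker [3], Kanzow [11], and Smale [18]. Their local analysis usually rests on one of two assumptions. Qi, Sun, and Zhou [15] assumed nonsingularity of the generalized Jacobians, which forces a unique solution. Tseng [21] and Engelke and Kanzow [8] allowed multiple solutions but assumed strict complementarity. Burke and Xu [2] used assumptions of both kinds.

Huang, Qi, and Sun [10] covered the two situations with one algorithm. They added a correction to the Newton equation of [15] and switched it on by a test with an exponent $t\in(0,1)$. They proved $Q$-order $2-t$ under nonsingularity, and quadratic convergence for monotone problems with a strictly complementary accumulation point. They then asked how the algorithm behaves when there are multiple solutions and strict complementarity fails. A later note [14] improved the local properties by changing the smoothing function, and hence the algorithm.

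More is known about degeneracy for other methods. Monteiro and Wright [13] showed that a broad class of interior-point methods cannot be superlinear without strict complementarity, and Sturm [20] gave a method that overcomes this obstacle. Dan, Yamashita, and Fukushima [6] removed both uniqueness and nondegeneracy by combining proximal steps with index identification. Recent approaches use regularization [12] or a special choice of dual representatives [7]. Ben Gharbia and Gilbert [1] showed that the Newton-min method without a line search can cycle. None of these results gives the rate of the algorithm in [10].

In this paper we study that algorithm, without modification, for the LCP

$$(x,s)\ge0,\qquad s=Mx+q,\qquad x^Ts=0, \tag{1.1}$$

where $M\in\Re^{n\times n}$ and $q\in\Re^n$. We assume throughout that the solution set is nonempty and bounded. Let $\bar\sigma$ be the effective constant in the line search test (2.2). There are two thresholds for $t$.

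- For positive semidefinite $M$, superlinear convergence of the residual is guaranteed if and only if $t<1/2$ and $\bar\sigma\ge1/2$. The $Q$-order is then $2-\varepsilon$ for every $\varepsilon>0$. This settles the question of [10] for their algorithm on monotone problems. For $t\ge1/2$ the correction itself causes linear convergence on suitable problems, from an open set of starting points and for any line search constant.

- For a $P_0$-matrix under the nonsingularity condition, quadratic convergence is guaranteed if and only if $t<t_*:=(\sqrt{17}-1)/4\approx0.781$. The order $2-t$ is not sharp for any $t$.

A starting point includes the initial smoothing parameter, which is small in our examples. The smallest example for $t\ge1/2$ has $q=0$ and

$$M=\frac13\begin{pmatrix}1&2&0&-1&0\\0&1&2&-1&0\\2&0&1&-1&0\\1&1&1&1&-1\\0&0&0&-1&1\end{pmatrix}. \tag{1.2}$$

Its iterates approach three rays in cyclic order, and the error ratio tends to $1/5$.

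Section 2 recalls the algorithm. Section 3 shows that its residual always decreases linearly on monotone problems. Section 4 treats the nonsingular case. Section 5 gives the degenerate examples, and Section 6 proves the matching positive result. Section 7 contains conclusions.

We use the following notation. Let $\mathcal I=\{1,\dots,n\}$, $w=(x,s)$, $z=(\mu,w)$, and $\mathcal F=\{w:s=Mx+q\}$, and let $\mathcal S$ be the solution set of (1.1). The vector of ones is $e$, norms are Euclidean, and products, quotients, and absolute values of vectors are componentwise. Positive semidefinite matrices need not be symmetric. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. Constants $C$ may depend on the run but not on the iteration index $k$. We often omit $k$ and use a superscript $+$ for iteration $k+1$.

# 2 The Smoothing Newton Algorithm

Let $p$ be twice continuously differentiable and positive away from $0$, with $p(\mu)=O(\mu^3)$ and $p'(\mu)=O(\mu^2)$. Put

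$$y=x-s,\qquad r_i=\sqrt{y_i^2+4\mu^2},\qquad \xi=\min_i|y_i|,$$

$$H(z)=\big(\mu,\ s-Mx-q,\ x+s-r+p(\mu)x\big),\qquad \theta=\|H(z)\|,\qquad \beta=\gamma\theta\min\{1,\theta\}.$$

With $u=r-|y|-4\mu\mu_0\beta\, e/r$, define $\Upsilon(z)=(\mu_0\beta,0,v)$, where

$$v=\begin{cases}0&\text{if }\xi\le\kappa\mu^t,\\ u&\text{if }\xi>\kappa\mu^t\text{ and }\|u\|<\tau\sqrt n\,\mu,\\ \tau\mu e&\text{otherwise.}\end{cases}$$

We call a step *plain* if $\xi\le\kappa\mu^t$, and *corrected* otherwise.

**Algorithm 2.1** (Huang, Qi, and Sun [10])

**Step 0** Take $t,\delta,\sigma,\gamma,\tau\in(0,1)$, $\kappa,\mu_0>0$, and $w^0\in\mathcal F$ with $\gamma\theta(z^0)+\tau\sqrt n<1$. Put $\eta=\gamma\mu_0+\tau\sqrt n$, $\bar\sigma=\sigma(1-\eta)$, and $k=0$.

**Step 1** Solve
$$H(z^k)+H'(z^k)\Delta z^k=\Upsilon(z^k). \tag{2.1}$$

**Step 2** Find the largest $\lambda_k\in\{1,\delta,\delta^2,\dots\}$ with
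$$\theta(z^k+\lambda_k\Delta z^k)\le(1-\bar\sigma\lambda_k)\theta(z^k). \tag{2.2}$$
Put $z^{k+1}=z^k+\lambda_k\Delta z^k$, increase $k$, and return to Step 1.

We say that $z^*$ satisfies the *nonsingularity condition* if every matrix in Clarke's generalized Jacobian $\partial H(z^*)$ is nonsingular. The following facts are established in [10], in Lemmas 2.2 and 3.1, Theorems 3.1, 3.2, and 4.1, and their proofs.

**Proposition 2.1** *Let $M$ be a $P_0$-matrix.*

*(a) The sequence $\{z^k\}$ is infinite and bounded, $\theta_k\to0$, $w^k\in\mathcal F$, $0<\mu_0\beta(z^k)\le\mu_k$, and $\|\Upsilon(z^k)\|\le\eta\theta_k$.*

*(b) If an accumulation point $z^*$ satisfies the nonsingularity condition, then $z^k\to z^*$, $\lambda_k=1$ for large $k$, $\theta_k\asymp\|z^k-z^*\|$, and $\theta_{k+1}=O(\theta_k^2+\|\Upsilon(z^k)\|)$.*

Hats will refer to the Newton point $\hat z=z+\Delta z$. Define

$$a=\frac{r+y}2,\quad b=\frac{r-y}2,\quad X=\frac{\hat x}{a},\quad S=\frac{\hat s}{b},\quad \nu=\frac{\hat\mu}{\mu},\quad c=\gamma\mu_0 .$$

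Then $a,b>0$, $a+b=r$, $a_ib_i=\mu^2$, and $\mu^+=(1-\lambda+\lambda\nu)\mu$. On bounded sets with $w\in\mathcal F$,

$$\theta=2\|\min\{x,s\}\|+O(\mu),\qquad \theta\ge\mu. \tag{2.3}$$

When $\theta\le1$, we also have

$$\nu=c\theta^2/\mu\ge c\theta\ge c\mu. \tag{2.4}$$

**Lemma 2.1** *Let $w\in\mathcal F$ and $0<\nu\le1$. If $\xi>0$, then $|u_i|\le4\mu^2/\xi$. If the step is plain or $4\mu<\tau\xi$, then $\hat w\in\mathcal F$ and*

$$X_i+S_i=g_i+O\big(\mu r_i(|\hat x_i|+|x_i|)\big), \tag{2.5}$$

*where $g_i=2\nu$ for a plain step and $g_i=2r_i/(r_i+|y_i|)$ for a corrected step.*

**Proof.** The number $u_i$ is the difference of $r_i-|y_i|=4\mu^2/(r_i+|y_i|)$ and $4\nu\mu^2/r_i$. Both lie in $[0,4\mu^2/\xi]$. This proves the first claim, and shows that $v=u$ in a corrected step with $4\mu<\tau\xi$.

Since $x+s-r$ is positively homogeneous in $z$, the last block of (2.1) is

$$\frac{2b_i\hat x_i+2a_i\hat s_i-4\mu\hat\mu}{r_i}+p(\mu)\hat x_i+p'(\mu)(\hat\mu-\mu)x_i=v_i .$$

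Multiplication by $r_i/(2\mu^2)$ gives (2.5). □

As $t<1$, Lemma 2.1 applies for all large $k$.

# 3 Global Linear Convergence

In this section $M$ is positive semidefinite. The first lemma says that components of very different size interact weakly. It is related to the bounds for scaled projections [19] and to layered least squares [22].

**Lemma 3.1** *For each $z$ with $\mu>0$ there is a matrix $U$ such that*

$$x'/a-s'/b=U(x'/a+s'/b)\quad\text{for all }w'\in\mathcal F-\mathcal F,$$

$$\|U\|\le1,\qquad |U_{ij}|\le C\min\{r_i/r_j,\ r_j/r_i\}, \tag{3.1}$$

*where $C$ depends only on $M$. Consequently, if $w'\in\mathcal F-\mathcal F$ and $|x_j'/a_j+s_j'/b_j|\le A_1+A_2r_j$ for all $j$, with $A_1,A_2\ge0$, then*

$$|x_i'|/a_i+|s_i'|/b_i=O(A_1+A_2r_i)\quad\text{for all }i. \tag{3.2}$$

**Proof.** Let $\omega=a/\mu$, $N=\operatorname{diag}(\omega)M\operatorname{diag}(\omega)$, and $U=2(I+N)^{-1}-I$. The identity holds because $s'/b=N(x'/a)$. Since $N$ is positive semidefinite, $\|U\|\le1$.

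Write $m_K=\det M_{KK}\ge0$ and $\omega^K=\prod_{l\in K}\omega_l$, and let $Ki$ stand for $K\cup\{i\}$. For $i\ne j$, Cramer's rule gives

$$|U_{ij}|\le\frac{2\sum_{K\not\ni i,j}\omega_i\omega_j(\omega^K)^2\,|\det M_{Ki,Kj}|}{\sum_L(\omega^L)^2m_L}. \tag{3.3}$$

A positive semidefinite $2\times2$ matrix $P$ satisfies $(P_{12}+P_{21})^2\le4P_{11}P_{22}$, and hence $P_{12}^2\le2P_{11}P_{22}+2\det P$. Apply this to a Schur complement in $M+\varepsilon I$ and let $\varepsilon\downarrow0$. We obtain

$$(\det M_{Ki,Kj})^2\le2m_{Ki}m_{Kj}+2m_Km_{Kij}.$$

So for each nonzero term in the numerator of (3.3), one of these two products is positive. The contribution of that term is therefore at most a constant times

$$\frac{\omega_i\omega_j}{\omega_i^2+\omega_j^2}\qquad\text{or}\qquad\frac{\omega_i\omega_j}{1+\omega_i^2\omega_j^2}.$$

Since $r_i=\mu(\omega_i+\omega_i^{-1})$, both quantities are at most $\min\{r_i/r_j,r_j/r_i\}$. This proves (3.1), and (3.2) follows. □

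**Lemma 3.2** *For large $k$,*

$$X_i+S_i=g_i+O(\mu r_i),\qquad X_i-S_i=(Ug)_i+O(r_i). \tag{3.4}$$

**Proof.** It suffices to argue along a subsequence with $w^k\to w^*\in\mathcal S$. Then $x_i^*/a_i$ and $s_i^*/b_i$ are $O(r_i)$: each is either zero, or bounded with $r_i$ bounded away from zero. Lemma 3.1 applied to $\hat w-w^*$, together with (2.5), gives $\|\hat x\|=O(1+\mu\|\hat x\|)$. So $\hat x$ is bounded and the first estimate holds. The second follows from the same application of Lemma 3.1 and from $|U_{ij}|r_j\le Cr_i$. □

**Theorem 3.1** *If $M$ is positive semidefinite, then $\underline\lambda:=\inf_k\lambda_k>0$. In particular, $\theta_k\to0$ at least $Q$-linearly.*

**Proof.** By (3.4), $\Delta y_i=O(r_i)$, and we also have $|\Delta\mu|\le\mu$. For $\lambda$ below a fixed constant, the function $\lambda\mapsto r_i(z+\lambda\Delta z)$ therefore stays above $r_i/2$. Its second derivative is

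$$4(\mu\Delta y_i-y_i\Delta\mu)^2/r_i(z+\lambda\Delta z)^3=O(\mu).$$

The linearization error of $p(\mu)x$ is $O(\lambda\mu^3)$. Hence

$$\theta(z+\lambda\Delta z)\le\big[1-(1-\eta)\lambda+C\lambda(\lambda+\mu^2)\big]\theta .$$

For large $k$, this gives (2.2) for all $\lambda$ below a fixed constant. □

# 4 Quadratic Convergence under Nonsingularity

The number $t_*$ is the positive root of $2t^2+t=2$.

**Theorem 4.1** *Let $M$ be a $P_0$-matrix, and let an accumulation point $z^*$ satisfy the nonsingularity condition. Then*

$$\|z^{k+1}-z^*\|=\begin{cases}O(\|z^k-z^*\|^2)&\text{if }t<t_*,\\ O(\|z^k-z^*\|^{(2-t)/t})&\text{if }t\ge t_*.\end{cases}$$

**Proof.** For large $k$ we have $\mu_{k+1}=c\theta_k^2$. By Proposition 2.1 and Lemma 2.1, a plain step gives $\theta_{k+1}=O(\mu_{k+1})$, and a corrected step gives

$$\theta_{k+1}=O(\mu_{k+1}+\mu_k^2/\xi_k). \tag{4.1}$$

If $x^*+s^*>0$, then $\xi_k$ is bounded away from zero and convergence is quadratic. Otherwise $\xi_k=O(\theta_k)$. A plain step with $k$ large then gives $\xi_{k+1}=O(\mu_{k+1})$. All later steps are therefore plain, and convergence is again quadratic. Both cases are covered by the statement, because $(2-t)/t<2$ for $t\ge t_*$.

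In the remaining case all late steps are corrected and $\kappa\mu_k^t<\xi_k=O(\theta_k)$. Hence $\mu_{k+1}=o(\theta_{k+1})$, and (4.1) yields

$$\theta_{k+1}=O(\mu_k^{2-t})=O(\theta_k^{(2-t)/t}).$$

On the other hand, $\mu_k^{2t^2}=O(\theta_k^{2t})=O(\mu_{k+1}^t)=O(\theta_{k+1})$. This case thus requires $2t^2\ge2-t$, that is, $t\ge t_*$. □

**Theorem 4.2** *Let $n=1$, $M=2$, and $q=0$, so that $z^*=0$ satisfies the nonsingularity condition. Let $t\ge t_*$. For every sufficiently small $\mu_0$ there is an $x^0$ such that*

$$\|z^{k+1}\|\asymp\|z^k\|^{(\sqrt{17}-1)/2}.$$

**Proof.** In any element of $\partial H(0)$, the coefficients of $x$ and $s$ in the last row are nonnegative and sum to $2$. This gives nonsingularity.

For $x>0$ we have $\xi=x$. If $x$ and $\mu/x$ are small, then (2.3) and (2.5) give, for a corrected step,

$$\theta=2x(1+O(\mu/x)),\quad \hat x=\frac{\mu^2}{x}(1+O(\mu/x)),\quad \hat\mu=4cx^2(1+O(\mu/x)). \tag{4.2}$$

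Put $\Lambda=\log(4cx)-t_*\log(4c\mu)$, so that $x=(4c)^{t_*-1}\mu^{t_*}\exp\Lambda$. Suppose $|\Lambda|\le1$ and $\mu\le\mu_0$. Since $c=\gamma\mu_0$ and $1/2<t_*<1$, we have $x\to0$, $\mu/x\to0$, and $x/\mu^t\to\infty$, uniformly as $\mu_0\to0$.

So for small $\mu_0$ the condition in Step 0 holds, the step is corrected, and the unit step is accepted. By (4.2) and $t_*(1+2t_*)=2$,

$$\Lambda^+=-(1+2t_*)\Lambda+O(\mu/x).$$

Regard $\Lambda_k$ as a function of $x^0$. If it maps a compact interval continuously onto $[-1,1]$, then $\Lambda_{k+1}$ maps a compact subinterval continuously onto $[-1,1]$. A point common to these nested intervals has $|\Lambda_k|\le1$ for all $k$. For this point, $\|z^{k+1}\|\asymp\mu_{k+1}^{t_*}\asymp\|z^k\|^{2t_*}$. □

At $t=t_*$ the exponents in Theorems 4.1 and 4.2 coincide.

# 5 Lower Bounds without Nonsingularity

Take integers $m\ge1$ and $n>4m$, and put $\rho=1-4m/n$. Every rational number in $(0,1)$ arises in this way. Let $I_1,I_2,I_3\subset\mathcal I$ be disjoint sets of size $m$, with indicator vectors $e^1,e^2,e^3$. Reading $j$ modulo $3$, define $w^{(j)}$ by

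$$x^{(j)}=e-2e^j-e^{j-1},\qquad s^{(j)}=-e^{j-1}.$$

Let $P$ and $Q$ have columns $x^{(j)}$ and $s^{(j)}$, respectively. Then $P$ has rank three. The product $(x^{(j)})^Ts^{(l)}$ equals $0,m,-m$ for $l=j,j+1,j-1$, so $P^TQ$ is skew-symmetric. Set

$$P^\dagger=(P^TP)^{-1}P^T,\qquad \Pi=I-PP^\dagger,\qquad M=QP^\dagger-(QP^\dagger)^T\Pi+\Pi .$$

Then $M+M^T=2\Pi$. We use only the following properties, which (1.2) also has for $m=1$, $n=5$:

$$M\text{ is positive semidefinite},\quad Mx^{(j)}=s^{(j)},\quad \ker(M+M^T)=\operatorname{range}P. \tag{5.1}$$

*Problem A* is the LCP with this matrix and $q=0$. *Problem B* has one more variable, with $s_{n+1}=x_{n+1}$, and the vectors $w^{(j)}$ are padded with zeros. In Problem B we always have $\xi=0$, so every step is plain.

**Lemma 5.1** *Both problems have the unique solution $0$. If $w\in\mathcal F$, $x$ vanishes on $I_j$, and $s$ vanishes off $I_j$, then $w$ is a multiple of $w^{(j+1)}$.*

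**Proof.** In both statements $x^TMx=0$, so $w=\sum_lc_lw^{(l)}$ by (5.1). If $s$ vanishes off $I_j$, only $c_{j+1}$ can be nonzero. If $w$ is a solution, then $s\ge0$ gives $c_l\le0$ for all $l$. An index $i\le n$ outside the three blocks gives $x_i=\sum_lc_l\ge0$. Hence $w=0$. □

Define the amplitude $\alpha(w)=\|w\|/\sqrt n$ and the deviation $D_j(w)=\|w/\alpha(w)-w^{(j)}\|$.

**Lemma 5.2** *Consider points with $w\in\mathcal F$, bounded amplitude $\alpha>0$, sufficiently small deviation $D=D_j(w)$, and $\hat\mu\le\mu\le\mu_0$. Let $\bar g=1$ for a corrected step in Problem A and $\bar g=2\nu$ for a step in Problem B. Then, uniformly as $\mu/\alpha\to0$,*

$$D_{j+1}(\hat w)\to0,\qquad \frac{\alpha(\hat w)}{\alpha}=\bar g\big(\rho+O(D)+o(1)\big),\qquad \frac{\theta}{\alpha}=\sqrt{8m}+O(D)+o(1).$$

**Proof.** The last estimate follows from (2.3). It implies $\alpha^2=O(\beta)=O(\nu)$. Since $q=0$, we have $X^TS\ge0$, and so $\|X\|,\|S\|\le\|X+S\|$. The error in (2.5) is therefore $O(\mu\alpha^2)=o(\bar g)$. Thus $(X+S)/\bar g\to e$, and $\hat w/(\bar g\alpha)$ is bounded.

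Take any sequence along which $y/\alpha\to\bar y$ and $\hat w/(\bar g\alpha)\to\bar w$. The first $n$ entries of $\bar y$ are within $O(D)$ of those of $e-2e^j$. Hence $a_i/\alpha\to0$ on $I_j$ and $b_i/\alpha\to0$ off $I_j$. By Lemma 5.1, $\bar w=\varrho\, w^{(j+1)}$ for some scalar $\varrho$.

To find $\varrho$, use the identity

$$(x^{(j+1)})^T\hat s+(s^{(j+1)})^T\hat x=(x^{(j+1)})^T(M+M^T)\hat x=0. \tag{5.2}$$

Put $\psi=x^{(j+1)}+s^{(j+1)}$. Among its first $n$ entries, $2m$ equal $-1$ and the others equal $1$. For $i\le n$ outside $I_j$,

$$\frac{\alpha\hat s_i}{\bar g\mu^2}=\frac{\alpha}{a_i}\cdot\frac{S_i}{\bar g}\ \longrightarrow\ \frac1{|\bar y_i|}\Big(1-\frac{\varrho\psi_i}{|\bar y_i|}\Big).$$

For $i\in I_j$, the quantity $\alpha\hat x_i/(\bar g\mu^2)$ tends to the same expression. So (5.2) gives

$$\varrho=\frac{\sum_{i\le n}\psi_i/|\bar y_i|}{\sum_{i\le n}1/\bar y_i^2}=\rho+O(D)>0. \qquad\square$$

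The main lower bound follows because a corrected step has $\bar g=1$, however fast $\mu$ decreases.

**Theorem 5.1** *Let $t\ge1/2$, $\rho<1-\sigma$, and $\tau\sqrt n<1$, and let $\delta,\gamma,\kappa,p$ be arbitrary. There is an open set of pairs $(\mu_0,x^0)$, with the origin in its closure, from which Algorithm 2.1 on Problem A takes only unit steps and*

$$\lim_{k\to\infty}\frac{\theta_{k+1}}{\theta_k}=\lim_{k\to\infty}\frac{\|z^{k+1}\|}{\|z^k\|}=\rho .$$

**Proof.** Fix a small $D>0$. Choose $x^0$ with $D_1(w^0)<D$ and with $\alpha_0$ so small that $\theta_0<1$ and the condition in Step 0 hold for all small $\mu_0$. Let $C_1=\max\{\alpha_0^{-2},64m/\rho^2\}$. We claim that, for small $\mu_0$,

$$D_{k+1}(w^k)<D,\qquad \alpha_k\le\alpha_0,\qquad \mu_k\le C_1\mu_0\alpha_k^2\qquad(k\ge0). \tag{5.3}$$

Suppose (5.3) holds at $k$. Then $\mu_k/\alpha_k$ is small and $\xi_k\ge\alpha_k/2>\kappa\sqrt{\mu_k}\ge\kappa\mu_k^t$. So the step is corrected, with $v=u$. By Lemma 5.2, the Newton point has deviation less than $D$ and amplitude between $\rho\alpha_k/2$ and $\alpha_k$. Moreover,

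$$\hat\mu\le\mu_0\theta_k^2\le16m\mu_0\alpha_k^2\le C_1\mu_0\,\alpha(\hat w)^2 .$$

Thus $\theta(\hat z)/\theta_k$ is close to $\rho<1-\bar\sigma$. The unit step is accepted, and (5.3) holds at $k+1$.

It follows that $\mu_k/\alpha_k\to0$. By Lemma 5.2 the deviations tend to zero, which gives both limits. The required bound on $\mu_0$ is locally uniform in $x^0$, which gives the open set. □

The same matrices explain the two remaining restrictions in Section 6.

**Proposition 5.1** *Consider Problem B with $\rho>1/2$, $\tau\sqrt{n+1}<1$, and any $t$.*

*(a) There is a nonempty open set of pairs $(\mu_0,x^0)$ for which $\theta_{k+1}/\theta_k^2\to\infty$.*

*(b) If $\max\{\sigma,\tau\sqrt{n+1}\}<1-1/(2\rho)$, then for every small $\mu_0$ there is an $x^0$ for which $\theta_{k+1}/\theta_k\to1/(2\rho)$.*

*These runs take only unit steps.*

**Proof.** Take unit steps from a point with small $D_1(w^0)$, with $\alpha_0$ in a compact subset of $(0,\infty)$, and with small $\mu_0$. Lemma 5.2 applies inductively as long as $2\rho\nu_k$ stays below a fixed number less than one. It shows that $\alpha_k$ and $\mu_k/\alpha_k$ decrease geometrically, the latter with ratio near $1/(2\rho)$. Also,

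$$\theta_{k+1}/\theta_k=2\rho_k\nu_k,\qquad \nu_{k+1}=\beta(z^{k+1})/\beta(z^k)\ge(2\rho_k\nu_k)^2, \tag{5.4}$$

with equality if $\theta_k\le1$. Here $\rho_k$ is as close to $\rho$ as we wish, and $\rho_k\to\rho$ along an infinite sequence.

(a) Take $\alpha_0$ so small that $\theta_0<1$, $\nu_0<(1-\sigma)/4$, and the condition in Step 0 holds. By (5.4), $\nu_k$ decreases and (2.2) accepts every unit step. Finally, $\theta_{k+1}/\theta_k^2=c\,\theta_{k+1}/\mu_{k+1}\to\infty$.

(b) Let $\nu_*=1/(4\rho^2)$. Choose $0<\nu_-<\nu_*<\nu_+$ with $2\rho\nu_+<1-\max\{\sigma,\tau\sqrt{n+1}\}$. Start from $w^0=\alpha_0w^{(1)}$ and stop at the first $k$ with either $\nu_k>\nu_+$ (an upper exit) or $\nu_k<\nu_-$ and $\theta_k<1$ (a lower exit).

Since $\nu_0=\beta(z^0)$, there is a compact interval of values $\alpha_0$ whose endpoints give opposite exits at $k=0$ for all small $\mu_0$. By (5.4), $\nu_k=\nu_+$ is followed by an upper exit. Likewise, $\nu_k\le\nu_-$ with $\theta_k\le1$ gives a lower exit by the next step. By continuity, the two kinds of exit therefore occur on disjoint relatively open subsets of the interval. As the interval is connected, some $\alpha_0$ never exits.

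For this value $\gamma\theta_0\le\sqrt{\nu_0}\le2\rho\nu_+$, so the condition in Step 0 holds. By (5.4), all unit steps are accepted. Eventually $\nu_k\in[\nu_-,\nu_+]$ and

$$\log(\nu_{k+1}/\nu_*)=2\log(\nu_k/\nu_*)+o(1).$$

A bounded solution of this recursion tends to zero. Hence $\nu_k\to\nu_*$, and (5.4) gives the limit. □

**Remark 5.1** These rates also occur when the solution set is a segment with no strictly complementary point. Append two variables with matrix $\begin{pmatrix}1&1\\1&1\end{pmatrix}$ and $q=(-2,-2)$, start them at $(1,1)$, and use the new dimension in the conditions on $\tau$. They remain equal, with $x_i=1+s_i/2$. Since $b_i\asymp\mu^2$, (2.5) gives $\hat s_i=O(\mu^2)$.

In all the runs above, $\mu_k=O(\mu_0\alpha_k)$ and $\mu_{k+1}\asymp\mu_0\alpha_k^2$, so $\mu_k^2=O(\mu_{k+1})$. The new variables thus leave the switching test unchanged and enter $\theta$ only through the $O(\mu)$ term in (2.3). The proofs apply as before, with openness referring to the original variables.

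# 6 Sub-Quadratic Convergence without Nonsingularity or Strict Complementarity

Throughout this section, except in Corollary 6.1, $M$ is positive semidefinite, $t<1/2$, $\bar\sigma\ge1/2$, and $k$ is large. We first separate the components according to their size relative to $\sqrt\mu$. We then show that the large ones eventually keep their signs, and that unit steps are eventually accepted.

The set $\mathcal S$ is a polyhedron, and any $w',w''\in\mathcal S$ satisfy $(x')^Ts''=0$ and $(M+M^T)(x'-x'')=0$ [5, Theorem 3.1.7]. Hence

$$(x'-x'')^Ts+(s'-s'')^Tx=0\quad\text{for all }w\in\mathcal F.$$

Also, for each $i$, either $x_i$ or $s_i$ vanishes on all of $\mathcal S$. Exchanging the names of $x_i$ and $s_i$ swaps $a_i$ with $b_i$ and changes the sign of row $i$ of $U$. It preserves (2.3), Lemmas 3.1 and 3.2, and the inequality $x^Ts\ge0$ on $\mathcal F-\mathcal F$. We may therefore assume that $s=0$ on $\mathcal S$. Then

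$$(x'-x'')^Ts=0\qquad(w',w''\in\mathcal S,\ w\in\mathcal F). \tag{6.1}$$

Let $\mathcal S_T=\{w\in\mathcal S:x_T=0\}$. Robinson's theorem [17] gives $\operatorname{dist}(w,\mathcal S)=O(\|\min\{x,s\}\|)$ for $w\in\mathcal F$ with small residual. Combined with Hoffman's bound for linear systems [9], it yields

$$\operatorname{dist}(w^k,\mathcal S_T)=O\Big(\theta+\sum_{i\in T}r_i\Big)\quad\text{whenever }\mathcal S_T\ne\emptyset. \tag{6.2}$$

For $G\ge0$, the Cauchy–Schwarz inequality gives

$$(1-\lambda+\lambda G)^2\le(1-\lambda+\lambda\nu)(1-\lambda+\lambda G^2/\nu). \tag{6.3}$$

Taking $G=1/2$ and using (2.2), we obtain

$$\nu^+\le\frac{\nu(1-\lambda/2)^2}{1-\lambda+\lambda\nu}\le(1-\lambda)\nu+\frac\lambda4. \tag{6.4}$$

By Theorem 3.1, $\limsup\nu_k\le1/4$, and $\mu_k$ decreases $Q$-linearly.

**Lemma 6.1** *If infinitely many steps are corrected, then $\{z^k\}$ converges, $\lambda_k=1$ for large $k$, and $\theta_{k+1}=O(\theta_k^2)$.*

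**Proof.** At a corrected step, $\varepsilon:=\theta/\xi=O(\mu^{1/2-t})$. Let $\tilde w$ be the solution nearest to $w$. By (6.2), $\tilde x=y+O(\theta)$. Hence $y>0$, and both $\tilde x_i/a_i$ and $g_i$ equal $1+O(\varepsilon)$. Applying (3.2) to $\hat w-\tilde w$ gives

$$\hat x_i=y_i(1+O(\varepsilon)),\qquad \hat s_i=O(b_i\varepsilon)=O(\mu^2\theta/\xi^2)=O(\theta^2).$$

So $\theta(\hat z)=O(\theta^2)$ and $\lambda=1$. Since $y_i^+=y_i(1+O(\varepsilon))$ and $\mu^+\le\mu/2$, the next step is corrected too. The numbers $\varepsilon_k$ are summable, so $y^k$ converges. As $\min\{x^k,s^k\}\to0$, so does $w^k$. □

In Lemmas 6.2–6.7 we assume that all late steps are plain. From (3.4) and $2\hat y=y(X+S)+r(X-S)$,

$$X_i,S_i=O(\nu+r_i),\qquad \hat y_i=\nu y_i+\nu r_i(Ue)_i+O(r_i^2). \tag{6.5}$$

The triangle inequality then gives, for some constant $C_0$,

$$r_i^+\le(1-\lambda)r_i+\lambda\hat r_i,\qquad \hat r_i/r_i\le\nu+\nu|(Ue)_i|+Cr_i\le C_0(\nu+r_i). \tag{6.6}$$

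If $y_i\ge0$, then $b_i\le\mu$ and $b_ir_i\le2\mu^2$, and symmetrically if $y_i\le0$. Thus (6.5) and (2.4) imply

$$\hat s_i=O(\hat\mu)\ \text{ if }y_i\ge0,\qquad \hat x_i=O(\hat\mu)\ \text{ if }y_i\le0. \tag{6.7}$$

**Lemma 6.2** *There are $N$ and $\varepsilon_0>0$ such that any $N$ consecutive large indices include one with $4\nu_k\le1-\varepsilon_0$.*

**Proof.** Call a sequence of indices $k\to\infty$ *critical* if, for each fixed $l\ge0$, we have $\nu_{k+l}\to1/4$ and the limits

$$\zeta_i^l=\lim r_i^{k+l}/\sqrt{\mu_{k+l}}\in[0,\infty]$$

exist. If the lemma fails, a critical sequence exists. Choose one for which $\zeta^0$ has as many zero entries as possible.

Since $\lambda\in\{1\}\cup[\underline\lambda,\delta]$, the first inequality in (6.4) forces $\lambda_{k+l}=1$ eventually. By (6.6), $\zeta^{l+1}\le C\zeta^l$. Shifts of a critical sequence are critical, so the set of zero entries does not depend on $l$. The set of infinite entries can only shrink. After a shift, $T=\{i:0<\zeta_i^l<\infty\}$ is independent of $l$.

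Fix $l$ and consider step $k+l$, passing to a subsequence where needed. For $i\in T$ we have $r_i\to0$, $|y_i|/r_i\to1$, and $U_{ij}\to0$ for $j\notin T$. By (6.5),

$$\hat y_i/y_i\to(1+\psi_i)/4,\qquad \zeta_i^{l+1}=\zeta_i^l\,|1+\psi_i|/2,$$

for numbers $\psi_i$ with $\sum_T\psi_i^2\le|T|$.

Since $\theta^+\asymp\sqrt\mu$, some $i$ has $|\min\{\hat x_i,\hat s_i\}|\asymp\sqrt\mu$. By (6.7), $|\hat y_i|\asymp\sqrt\mu$, so $i\in T$, and $\hat y_i$ and $y_i$ have opposite signs. Thus $\psi_i<-1$, and $\sum_T|1+\psi_j|\le2|T|-2$. By the arithmetic-geometric mean inequality,

$$\prod_T\zeta_j^{l+1}\le(1-1/|T|)^{|T|}\prod_T\zeta_j^l .$$

Hence $\liminf_l\zeta_j^l=0$ for some $j\in T$. A diagonal choice of shifts now gives a critical sequence with an additional zero entry, a contradiction. □

Define

$$J=\{i:r_i^k\to0\},\qquad Z=\{i:r_i^k/\sqrt{\mu_k}\to0\}\subseteq J.$$

The next proof conjugates $U$ by slowly varying weights, an idea that goes back to Combes and Thomas [4].

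**Lemma 6.3** *We have $\liminf r_i>0$ for $i\notin J$, and $\liminf r_i/\sqrt\mu>0$ for $i\notin Z$. If $J\ne Z$, then $\liminf\nu=0$.*

**Proof.** For nonempty $T\subseteq\mathcal I$ and $h\in(0,1)$, put

$$V=V_T=\Big(\sum_Tr_i^{2h}\Big)^{1/(2h)},\qquad \Gamma=V/\min_{j\notin T}r_j,$$

with $\Gamma=0$ if $T=\mathcal I$. Let $R=\operatorname{diag}(r_T)$. By (3.1), the entries of $R^hU_{TT}R^{-h}-U_{TT}$ are bounded by $C\sup_{0<\varrho\le1}(\varrho^{1-h}-\varrho)$, which tends to zero with $h$.

Given $\varepsilon>0$, we can thus fix $h$ so that $\|R^hU_{TT}e_T\|\le(1+\varepsilon)\|R^he_T\|$. Indices outside $T$ contribute $O(\Gamma)$ to $(Ue)_T$.

By the power mean inequality, $V^+/V$ is at most the quadratic mean of the ratios $r_i^+/r_i$ with weights proportional to $r_i^{2h}$. So (6.6) and (6.3) give

$$\frac{V^+}{V}\le1-\lambda+\lambda G,\qquad \frac{(V^2/\mu)^+}{V^2/\mu}\le1-\lambda+\lambda\frac{G^2}{\nu}, \tag{6.8}$$

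where $G=(2+\varepsilon+C\Gamma)\nu+CV$.

Choose $\varepsilon$ small, and then require $\Gamma$ and $V/\sqrt\nu$ to be small. Then $G\le3/4$, and $G^2/\nu$ exceeds $4\nu$ by as little as we wish. While these requirements hold, $V$ contracts by a fixed factor at each step. By Lemma 6.2 and $\limsup4\nu\le1$, the quantity $V^2/\mu$ at most doubles in one step and contracts by a fixed factor over $N$ steps.

Now let $L_k=1$ or $L_k=\sqrt{\mu_k}$, and suppose $\liminf r_i/L=0$. Take a maximal $T\ni i$ with $\liminf V_T/L=0$. By maximality, there is $\varepsilon_1>0$ such that, for large $k$, $V_T\le\varepsilon_1L$ implies $r_j\ge\varepsilon_1L$ for all $j\notin T$. So $\Gamma$ is small whenever $V_T/L$ is small.

For $L=1$, smallness of $\Gamma$ and $V$ already gives $G\le3/4$. For $L=\sqrt\mu$, we also have $V/\sqrt\nu\le V/\sqrt{c\mu}$. In either case, once $V_T/L$ is small enough, the contraction applies indefinitely and $V_T/L\to0$. This proves the first assertion.

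Finally, suppose $J\ne\emptyset$ and $\liminf\nu>0$. For $T=J$, both $\Gamma$ and $V/\sqrt\nu$ tend to zero. Hence $V^2/\mu\to0$, and $J=Z$. □

**Lemma 6.4** *For large $k$, $y_i^k>0$ for all $i\notin Z$.*

**Proof.** By Lemma 6.3, $|y_i|\ge c_1\sqrt\mu$ for $i\notin Z$, with $c_1>0$. For $i\notin J$ the claim follows from (6.2), because $y\ge0$ on $\mathcal S$. So assume $J\ne Z$.

Every accumulation point $w^*$ lies in $\mathcal S_J\subseteq\mathcal S_Z$. Along a subsequence with $\nu\to0$, (6.2) gives $\operatorname{dist}(w^k,\mathcal S_Z)=o(\sqrt\mu)$. The claim therefore holds along this subsequence, and there is a fixed $\bar w\in\mathcal S_Z$ with $\bar x_i>0$ for all $i\notin Z$.

If the claim fails infinitely often, there are infinitely many $k$ at which it fails while holding at $k+1$. For such $k$, let $F=\{i\notin Z:y_i<0\}$, a nonempty subset of $J$. For $i\in F$ we have $\hat y_i\ge y_i^+\ge c_1\sqrt{\hat\mu}$, so (6.7) gives $\hat s_i\le-c_1\sqrt{\hat\mu}/2$. For $i\notin Z\cup F$ it gives $\hat s_i=O(\hat\mu)$. By (6.1),

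$$0=(\bar x-x^*)^T\hat s\le-\tfrac12c_1\sqrt{\hat\mu}\,\sum_F\bar x_i+O(\hat\mu).$$

This is impossible for large $k$. □

We need two ways to bound the residual. First, (6.7) and induction show that

$$y_i^k\ge0\text{ for all large }k\quad\Longrightarrow\quad s_i=O(\mu). \tag{6.9}$$

Second, let $0<\chi<1$ and $f=(|x_i|+|s_i|)/\mu^\chi$. By (6.5) and (2.4),

$$f^+\le(1-\underline\lambda)^{1-\chi}f+C(r_i/\mu^\chi)(1+r_i/\mu^\chi).$$

Therefore

$$r_i=O(\mu^\chi)\quad\Longrightarrow\quad|x_i|+|s_i|=O(\mu^\chi), \tag{6.10}$$

and the same holds with $o$ in place of $O$. Using (6.9) off $Z$ and (6.10) on $Z$, we get $\theta=o(\sqrt\mu)$. Thus $\nu_k\to0$.

**Lemma 6.5** *For all sufficiently small $\alpha>0$ the following hold.*

*(a) $\nu=O(\mu^\alpha)$, and $r_i=O(\mu^\alpha)$ for $i\in J$.*

*(b) Let $i\in J$. If $r_i^+=O(r_i(\nu+\mu^\alpha r_i))$ along infinitely many unit steps, then $r_i=O(\mu^{\bar\chi})$ along the whole sequence, for every $\bar\chi<1$.*

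**Proof.** For $i\in J$ define $\chi_k>0$ by $2C_0r_i^k=(c\mu_k)^{\chi_k}$. Fix $\bar\chi\in(0,1)$ and put $\chi=\min\{\chi_k,\bar\chi\}$. By (2.4), $C_0r_i\le\nu^\chi/2$. Since $\nu\to0$, also $C_0\nu\le\nu^\chi/2$ for large $k$. By (6.6) and concavity,

$$r_i^+/r_i\le1-\lambda+\lambda\nu^\chi\le(\mu^+/\mu)^\chi .$$

Hence $\min\{\chi_k,\bar\chi\}$ is eventually nondecreasing. This proves the bound on $r_i$ in (a). For $i\in Z$ we eventually have $\chi_k>1/2$, so $r_i=O(\mu^{\chi'})$ for some $\chi'\in(1/2,1)$. Then (6.9) and (6.10) give $\theta=O(\mu^{\chi'})$ and $\nu=O(\mu^{2\chi'-1})$.

At each step described in (b), $r_i^+/r_i=\nu^\chi\,O(\mu^{\alpha(1-\bar\chi)})$. Since $c\mu^+\ge(c\mu)^2$, this gives $\chi_{k+1}\ge\chi+\alpha(1-\bar\chi)/3$. So $\chi_k\ge\bar\chi$ for all large $k$. □

Let $B=\mathcal I\setminus J$. For $i\in B$, $x_i$ is bounded away from zero and $a_i=x_i+O(\mu)$. Let $\tilde w$ be the point of $\mathcal S_J$ nearest to $w$. By (6.2) and Lemma 6.5, $\|w-\tilde w\|=O(\mu^\alpha)$. The next lemma uses a logarithmic potential, as in the analysis of reweighted least squares [16].

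**Lemma 6.6** *The sequence $\{w^k\}$ converges. After decreasing $\alpha$, we have $\hat x_i=x_i(1+O(\mu^\alpha))$ and $S_i=-1+O(\mu^\alpha)$ for $i\in B$.*

**Proof.** We may assume $B\ne\emptyset$. For $i\in B$, put $d_i=\hat x_i/x_i-1$. By (3.4), $d$ is bounded and $S_i=-1-d_i+O(\mu^\alpha)$. Monotonicity and (6.5) give

$$0\le(\hat x-\tilde x)^T\hat s/\mu^2=-\sum_Bd_i(1+d_i)+O(\mu^\alpha).$$

So $\Psi(x)=\sum_B\log x_i$ satisfies

$$\Psi(x^+)-\Psi(x)\le\lambda\sum_Bd_i\le-\underline\lambda\|d\|^2+O(\mu^\alpha).$$

The values $\Psi(x^k)$ are bounded and $\mu_k$ decreases $Q$-linearly. Hence $\Psi(x^k)$ has a limit $\Psi_\infty$, and

$$\underline\lambda\|d^k\|^2\le\Psi(x^k)-\Psi_\infty+O(\mu_k^\alpha). \tag{6.11}$$

In particular, $d^k\to0$.

Let $w^*$ be an accumulation point and $w'\in\mathcal S_J$. Divide $(x'-x^*)^T\hat s=0$ by $\mu^2$ and pass to the limit. We find $\sum_B(x_i'-x_i^*)/x_i^*=0$. Thus $w^*$ is the unique maximizer of $\Psi$ on $\mathcal S_J$, and $w^k\to w^*$. Finally, $\Psi(x^k)\le\Psi(\tilde x)+O(\mu^\alpha)\le\Psi_\infty+O(\mu^\alpha)$, so (6.11) gives $d=O(\mu^{\alpha/2})$. □

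**Lemma 6.7** *For large $k$, $\lambda_k=1$.*

**Proof.** Suppose infinitely many steps are damped, that is, have $\lambda<1$. Since $\theta\asymp\sqrt{\nu\mu}$, (6.5) gives $\hat x_i,\hat s_i=o(\theta)$ for $i\in Z$. For $i\notin Z$, (6.7) gives $\hat s_i=o(\theta)$. So the unit step can be rejected only if $\hat x_i<0$ for some $i\notin Z$. By Lemma 6.6, this index lies in $J\setminus Z$.

At a damped step put $\ell=1-\lambda\in[1-\delta,1-\underline\lambda]$. Then $\mu^+=\ell\mu(1+O(\mu^\alpha))$, and $y_j^+=\ell y_j+O(\mu^\alpha r_j)$ for $j\in J$. Use $\log(a_j/\mu)=\operatorname{arsinh}(y_j/(2\mu))$ on $J$ and Lemma 6.6 on $B$. Up to factors $1+O(\mu^\alpha)$, we obtain

$$(a_j^+,b_j^+)=(\ell a_j,\ell b_j)\quad(j\in J),\qquad (a_j^+,b_j^+)=(a_j,\ell^2b_j)\quad(j\in B). \tag{6.12}$$

Also, $\min\{x_j^+,s_j^+\}=\ell\min\{x_j,s_j\}+o(\theta)$ on $Z$. With (2.3) and (6.9), this gives $\theta^+\asymp\theta$, and hence $\nu^+\asymp\nu$.

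If all late steps were damped, (6.12) would give $J=Z$, which we have excluded. So there are an index $i\in J\setminus Z$ and infinitely many $k$ with $\lambda_k<1$, $\hat x_i^k<0$, and $\lambda_{k+1}=1$. For these $k$ define

$$w'=\tilde w^k+\ell^2(\hat w^k-\tilde w^k)\in\mathcal F .$$

We claim that

$$x_j'/a_j^++s_j'/b_j^+=O(\nu+\mu^\alpha r_j)\quad\text{for all }j.$$

For $j\in J$, the left side is $\ell(X_j+S_j)+O(\mu^\alpha(|X_j|+|S_j|))$, and (3.4) and (6.5) apply. For $j\in B$, its two terms are $1+O(\mu^\alpha)$ and $-1+O(\mu^\alpha)$. This proves the claim.

By (3.4) at step $k+1$, the point $w^{k+2}$ satisfies the same estimate. Apply (3.2) to $w^{k+2}-w'$. Since $x_i'=\ell^2\hat x_i^k<0$, we get

$$x_i^{k+2}\le Cr_i^+\big(\nu^++(\mu^+)^\alpha r_i^+\big).$$

Now $y_i^{k+2}>0$, $s_i^{k+2}=O(\mu_{k+2})$, and $\mu_{k+2}\le\nu^+r_i^+$. So a bound of the same form holds for $r_i^{k+2}$. Lemma 6.5(b) then gives $i\in Z$, a contradiction. □

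**Theorem 6.1** *Let $M$ be positive semidefinite, let $\mathcal S$ be nonempty and bounded, and let $t<1/2\le\bar\sigma$. Then $\{z^k\}$ converges to a zero of $H$, $\lambda_k=1$ for large $k$, and*

$$\theta_{k+1}=O(\theta_k^{2-\varepsilon})\quad\text{for every }\varepsilon>0 .$$

**Proof.** By Lemma 6.1 we may assume that all late steps are plain. Lemmas 6.6 and 6.7 give the first two assertions.

Fix $\chi\in(0,1)$ and an index $i$. If $y_i\ge0$ for all large $k$, then $\min\{x_i,s_i\}=O(\mu)$ by (6.9). Otherwise $i\in Z$ and $y_i<0$ infinitely often. At those iterations, (6.2) and (2.4) give $r_i=O(\theta)=O(\nu)$, so $r_i^+=O(r_i\nu)$ by (6.6). Lemma 6.5(b) and (6.10) now give $|x_i|+|s_i|=O(\mu^\chi)$.

Thus $\theta_{k+1}=O(\mu_{k+1}^\chi)=O(\theta_k^{2\chi})$. □

**Corollary 6.1** *Fix $t,\bar\sigma\in(0,1)$. The residual converges superlinearly in every run with these values, on every monotone LCP with a nonempty bounded solution set, if and only if $t<1/2\le\bar\sigma$. For no values of $t$ and $\bar\sigma$ is it always $Q$-quadratic.*

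**Proof.** Sufficiency is Theorem 6.1. For $t\ge1/2$, use Theorem 5.1 with $\rho$ near $0$. For $\bar\sigma<1/2$, use Proposition 5.1(b) with $\rho$ near $1$. The last assertion follows from Proposition 5.1(a).

To realize the prescribed $\bar\sigma$ in these examples, take $\sigma$ slightly larger and take $\tau,\mu_0$ small. Then lower $\sigma$ to $\bar\sigma/(1-\eta)$. This does not change a run of unit steps. □

# 7 Conclusions

The switching exponent of the Huang–Qi–Sun algorithm has two sharp thresholds. Under nonsingularity, quadratic convergence is guaranteed exactly for $t<(\sqrt{17}-1)/4$. On monotone problems with nonempty bounded solution sets, and with $\bar\sigma\ge1/2$, superlinear convergence is guaranteed exactly for $t<1/2$. For $t\ge1/2$, the linear rate of Theorem 3.1 is the best possible, even when the solution is unique.

Two questions remain. For $t>t_*$ we have only located the worst-case $Q$-order under nonsingularity between $(2-t)/t$ and $(\sqrt{17}-1)/2$. We also do not know whether Theorem 6.1 extends beyond positive semidefinite matrices.
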